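# Sharp a priori error bounds for $\mathcal H_2$-optimal passivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable model of a passive plant is commonly made passive by an $\mathcal H_2$-optimal change of its output matrix. We ask how large this change can be compared with the $\mathcal H_2$ modeling error $\varepsilon$. Our bounds do not depend on the order or the poles of the model. If the Popov function of the plant has condition number $\kappa$, the change is at most $(1+\frac12\sqrt{\kappa-1})\,\varepsilon$, and the constant $\frac12$ is optimal. Without a passivity margin, the change is $O(\varepsilon^{1/2})$, provided that the symmetric part of the feedthrough is zero or definite. For single-port systems, the two bounds improve to $O(\kappa^{3/8}\varepsilon)$ and $O(\varepsilon^{4/7})$. All four exponents are sharp. We also obtain an asymptotically sharp bound for contractive systems.

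**Keywords:** LTI systems, passivity, passivation, $\mathcal H_2$-norm, error bounds, coinvariant subspaces

**AMS subject classification:** 30H10, 41A20, 41A29, 93B11, 93C05

## 1. Introduction

Model reduction and system identification often return a non-passive model of a passive device. A standard remedy keeps the state equation of the model and corrects its output matrix. Nicodemus, Voigt, Gugercin, and Unger [NVGU25] developed the method KLAP for computing the $\mathcal H_2$-optimal correction. They point out that a correction is acceptable when it is about as small as the error already present in the model. We determine when this can be guaranteed.

Consider a real model with $m$ inputs and outputs,
$$
G=D+G_0,\qquad G_0(s)=C(sI_n-A)^{-1}B,
$$
where $A$ is Hurwitz, $(A,B)$ is controllable, and $R:=D+D^{\mathsf T}\succeq0$. It is passive if and only if its Popov function $\Phi_G:=G+G^*$ is positive semi-definite on $\mathrm i\mathbb R$. The *passivation error* is
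$$
d(G):=\min\big\{\|G-X\|_{\mathcal H_2}\ \big|\ X=D+\widehat C(sI_n-A)^{-1}B\text{ is passive}\big\}.\tag{1.1}
$$
The minimizer $\widehat G$ is unique; see [NVGU25, Thms. 2.3 and 3.4] for these facts.

A *passive plant* is a function $H=D+H_0$ with $H_0\in\mathcal H_2$ and $\Phi_H\succeq0$ almost everywhere on $\mathrm i\mathbb R$. It need not be rational. The *modeling error* is $\varepsilon:=\|H-G\|_{\mathcal H_2}$.

If $H$ is feasible in (1.1), then $d(G)\le\varepsilon$. In general, however, the plant has other poles than the model. A small $\varepsilon$ then allows deep passivity violations on narrow frequency bands, and these must be removed using only the given pair $(A,B)$.

We prove the following results, uniformly in $n$, $A$, and $B$.

1. If $\gamma I\preceq\Phi_H\preceq\kappa\gamma I$ for some $\gamma>0$, then $d(G)$ and $\|H-\widehat G\|_{\mathcal H_2}$ are at most $(1+\frac12\sqrt{\kappa-1})\,\varepsilon$ (Theorem 3.1). Theorem 3.9 is the counterpart for contractive plants.
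2. For an arbitrary passive plant with $R=0$ or $R\succ0$, we have $d(G)\le6\chi^{1/4}\varepsilon^{1/2}\|G_0\|_{\mathcal H_2}^{1/2}$. Here $\chi$ is the condition number of $R$, and $\chi:=1$ if $R=0$ (Theorem 3.4).
3. For $m=1$, these bounds improve to $c\,\kappa^{3/8}\varepsilon$ and $c\,\varepsilon^{4/7}\|G_0\|_{\mathcal H_2}^{3/7}$ with an absolute constant $c$ (Theorem 3.7).

Models of order at most two show that the constant $\frac12$ and all exponents are optimal. They also show that the hypothesis on $R$ cannot be dropped.

### 1.1. Literature review and state-of-the-art

The literature on passivation is mainly algorithmic; see [CPS04, GG16, NVGU25]. Knockaert [Kno12] approximates the positive part of the Popov function by rational functions, without retaining $(A,B)$. When the reference system lies in the parameterized family, the projection property controls the error; see [EZ26] for a recent use.

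Error bounds are known for particular passivity-preserving reduction methods [GO13, BMS22]. The $\mathcal H_2$-estimate of Breiten and Unger [BU22, Thm. 3.1] involves the error between spectral factors and the $\mathcal H_\infty$-norm of the reduced factor, so it is not an a priori bound. We know of no earlier bound for (1.1) in terms of $\varepsilon$ that is uniform in the model.

The closest results come from function theory. Kaftal, Larson, and Weiss [KLW92] construct analytic interpolants whose $\mathcal H_2$- and $\mathcal H_\infty$-norms are simultaneously near-minimal, without prescribing their poles. Kislyakov and Zlotnikov [KZ18, KZ19] prove that scalar coinvariant subspaces of the shift are K-closed in $(L_p,L_\infty)$. In particular, if a rational function on the circle is $\varepsilon$-close in $L_2$ to a function bounded by $h$, then it is $c\varepsilon$-close to one with the same poles that is bounded by $ch$. This preserves contractivity when $h\le1/c$. Theorem 3.9 covers every $h<1$ and matrix-valued functions, with the asymptotically optimal constant. Theorems 3.4 and 3.7 need no margin at all.

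We borrow from this literature the strategy of dualizing and applying analytic cut-offs; see also [Pis92]. Lemma 3.5 is the iteration of Rubio de Francia [RdF84]. Our cut-offs are parallel sums [AD69], which allows us to control the sign of Hermitian parts.

### 1.2. Organization of the manuscript

Section 2 gives a dual description of the passivation error. The bounds are proved in Section 3, and their sharpness is shown in Section 4. Section 5 concludes.

### 1.3. Notation

For a square matrix $X$, let $X^*$ be its conjugate transpose, $\operatorname{He}X:=\frac12(X+X^*)$, and $|X|:=(X^*X)^{1/2}$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_{\mathrm F}$. The positive and negative parts of a Hermitian matrix are $X_\pm\succeq0$.

The integral $\int$ without limits and the measure $\operatorname{meas}$ refer to $\mathrm d\omega/2\pi$ on $\mathrm i\mathbb R$. We set
$$
\langle X,Y\rangle:=\int\operatorname{Re}\operatorname{tr}(X^*Y),\qquad\|X\|^2:=\langle X,X\rangle .
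$$
The Hardy spaces $\mathcal H_2$ and $\mathcal H_\infty$ consist of matrix functions on the right half-plane $\mathbb C^+$. Unless stated otherwise, pointwise relations hold almost everywhere on $\mathrm i\mathbb R$. The letter $c$ denotes positive absolute constants whose values may change.

## 2. Preliminaries and dual description of passivity

### 2.1. Hardy spaces and test functions

We use three standard facts [Gar07, Chs. II–III].

- **(H1)** A product of two $\mathcal H_2$-functions is integrable with integral zero. Hence $\langle\Phi_X,\operatorname{He}Y\rangle=\langle X,Y\rangle$ and $\|\Phi_X\|=\sqrt2\|X\|$ for $X,Y\in\mathcal H_2$.
- **(H2)** For every Hermitian $v\in L_2$, there is a unique Hermitian $\tilde v$ with $V=v+\mathrm i\tilde v\in\mathcal H_2$. The map $v\mapsto\tilde v$ is a real-linear isometry. In $\mathbb C^+$, the function $\operatorname{He}V$ is the Poisson integral of $v$.
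- **(H3)** Every scalar $V\in\mathcal H_2$ satisfies Kolmogorov's inequality $\operatorname{meas}\{|V|>\tau\}\le c\,\tau^{-1}\int|\operatorname{Re}V|$ for $\tau>0$.

Let $P$ be the orthogonal projection of $\mathcal H_2$ onto
$$
\mathcal M:=\{\widehat C(sI_n-A)^{-1}B\mid\widehat C\in\mathbb C^{m\times n}\}.
$$
The set $\{X\in D+\mathcal M\mid\Phi_X\succeq0\}$ is closed and convex, and it contains $D$. For any $G\in D+\mathcal M$, let $\widehat G$ be the nearest point of this set and $d(G):=\|G-\widehat G\|$. The isometry $X(s)\mapsto\overline{X(\bar s)}$ preserves the set. Thus $\widehat G$ is real whenever $G$ is, and the definition agrees with (1.1).

**Definition 2.1.** A *test function* is a rational $F\in\mathcal H_2$ with $\operatorname{He}F\succeq0$. We associate with it
$$
f:=PF,\qquad\mu:=\int\operatorname{tr}\operatorname{He}F .
$$

If $F=F_1/s+O(s^{-2})$, then semi-definiteness for $\omega\to\pm\infty$ forces $F_1=F_1^*$. Therefore $\operatorname{He}F=O(\omega^{-2})$ and $\mu<\infty$.

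**Lemma 2.2.** *Let $G\in D+\mathcal M$ and $\eta\ge0$. If $\langle\Phi_G,\operatorname{He}F\rangle\ge-\eta\|f\|$ for every test function with $f\ne0$, then $d(G)\le\eta$.*

*Proof.* The inequality also holds if $f=0$, since its left-hand side is then $\langle R,\operatorname{He}F\rangle\ge0$. For $X\in\mathcal M$, (H1) gives
$$
\ell(X,F):=\langle\Phi_{G+X},\operatorname{He}F\rangle=\langle\Phi_G,\operatorname{He}F\rangle+\langle X,f\rangle .
$$
This function is affine in each argument. The test functions form a convex set, and balls in $\mathcal M$ are compact. The minimax theorem [Sio58] yields
$$
\max_{\|X\|\le\eta}\ \inf_F\ \ell(X,F)=\inf_F\big(\langle\Phi_G,\operatorname{He}F\rangle+\eta\|f\|\big)\ge0 .
$$
Take a maximizer $X$ and test with $F=xx^*/(s-\mathrm i\omega_0+\delta)$. Letting $\delta\downarrow0$ gives $x^*\Phi_{G+X}(\mathrm i\omega_0)x\ge0$ for all $x$ and $\omega_0$. ∎

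From now on, test functions satisfy $f\ne0$, and hence $\mu>0$.

### 2.2. Modification of test functions by parallel connection

Passivity of $H$ gives $\langle\Phi_G,\operatorname{He}F\rangle\ge-\varepsilon\|F\|$. This does not suffice for Lemma 2.2, because $\|F\|/\|f\|$ is unbounded. We therefore replace $F$ by a *modification*, by which we mean a function
$$
g=F-FZ(F-f),\qquad Z\in\mathcal H_\infty .
$$

**Lemma 2.3.** *Every modification satisfies $g\in\mathcal H_2$ and $Pg=f$. Moreover, $\operatorname{He}g$ is integrable and $\int\operatorname{He}g=\int\operatorname{He}F$. Consequently, for all $G\in D+\mathcal M$ and $H\in D+\mathcal H_2$,*
$$
\langle\Phi_G,\operatorname{He}F\rangle=\langle\Phi_H,\operatorname{He}g\rangle+\langle G-H,g\rangle .\tag{2.1}
$$

*Proof.* For $X\in\mathcal H_2$, let $\mathcal R$ be the sum of the residues of $Y(s):=X(s)B^{\mathsf T}(sI+A^{\mathsf T})^{-1}$ in $\mathbb C^+$. By Cauchy's formula, $X\perp\mathcal M$ if and only if $\mathcal R=0$. The residues of $s^kY$ sum to $\mathcal R(-A^{\mathsf T})^k$ for every $k\ge0$. Thus $X\perp\mathcal M$ if and only if $Y$ is analytic in $\mathbb C^+$. This property is preserved under left multiplication by $\mathcal H_\infty$.

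Since $F-f\perp\mathcal M$ and $FZ\in\mathcal H_\infty$, we obtain $Pg=f$. Since also $FZ\in\mathcal H_2$, (H1) gives $\int(g-F)=0$. Hence $\langle\Phi_G,\operatorname{He}F\rangle=\langle\Phi_G,\operatorname{He}g\rangle$, and (2.1) follows from (H1). ∎

We choose $Z$ by viewing $F$ as an impedance and connecting a lossy impedance $U$ in parallel.

**Lemma 2.4.** *Let $U$ be analytic in $\mathbb C^+$ with nontangential boundary values almost everywhere. Assume that $\operatorname{He}U\succeq\Lambda I$ in $\mathbb C^+$ for some $\Lambda>0$. Then $Z:=(F+U)^{-1}\in\mathcal H_\infty$. With $T:=FZ$ and $K:=F-FZF=TU$, the corresponding modification is $g=K+Tf$, and*
$$
\operatorname{He}K\succeq T(\operatorname{He}U)T^*,\qquad\int\operatorname{tr}\operatorname{He}K=\mu,\qquad\operatorname{He}g\succeq-\tfrac14f^*(\operatorname{He}U)^{-1}f.\tag{2.2}
$$

*Proof.* We have $\|Z\|_2\le1/\Lambda$ in $\mathbb C^+$. From $K=TU=(I-T)F$, we get
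$$
K=KT^*+K(I-T)^*=TUT^*+(I-T)F(I-T)^*,
$$
which proves the first relation. The second follows from (H1). For the third, put $w:=\operatorname{He}U$ and observe that
$$
TwT^*+\operatorname{He}(Tf)+\tfrac14f^*w^{-1}f=\big(T+\tfrac12f^*w^{-1}\big)\,w\,\big(T+\tfrac12f^*w^{-1}\big)^*\succeq0 .\qquad∎
$$

## 3. Error bounds for $\mathcal H_2$-optimal passivation

### 3.1. Strictly passive plants

**Theorem 3.1.** *Let $H$ be a passive plant with $\gamma I\preceq\Phi_H\preceq\kappa\gamma I$ for some $\gamma>0$. Then*
$$
\max\big\{\|G-\widehat G\|,\ \|H-\widehat G\|\big\}\le\Big(1+\tfrac12\sqrt{\kappa-1}\Big)\|H-G\| .
$$

We first isolate the geometric part of the argument.

**Lemma 3.2.** *Let $q\ge1$. Suppose that every test function has a modification with $\|g\|\le q\|f\|$ and $\langle\Phi_H,\operatorname{He}g\rangle\ge0$. Then $\|G-\widehat G\|$ and $\|H-\widehat G\|$ are at most $q\varepsilon$.*

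*Proof.* Put $G_\star:=D+PH_0$, $\varepsilon_\star:=\|H-G_\star\|$, and
$$
a:=G-G_\star,\qquad b:=\widehat{G_\star}-G_\star,\qquad x:=\widehat G-G_\star .
$$
Since $H-G_\star\perp\mathcal M$, we have $\varepsilon^2=\varepsilon_\star^2+\|a\|^2$. Using (2.1) and $\|g-f\|^2=\|g\|^2-\|f\|^2$, we also obtain
$$
\langle\Phi_{G_\star},\operatorname{He}F\rangle\ge\langle G_\star-H,g-f\rangle\ge-\varepsilon_\star\sqrt{q^2-1}\,\|f\| .
$$
Lemma 2.2 gives $\|b\|\le\varepsilon_\star\sqrt{q^2-1}$. By the Cauchy–Schwarz inequality, $d(G)\le\|a\|+\|b\|\le q\varepsilon$.

The projection inequality $\langle a-x,b-x\rangle\le0$ implies
$$
\|x\|^2\le\tfrac12\|x\|^2+\tfrac12\|a+b\|^2-\langle a,b\rangle,
$$
that is, $\|x\|^2\le\|a\|^2+\|b\|^2$. Hence $\|H-\widehat G\|^2=\varepsilon_\star^2+\|x\|^2\le q^2\varepsilon^2$. ∎

*Proof of Theorem 3.1.* By continuity in $\kappa$, we may assume $\kappa>1$. If a modification satisfies $\operatorname{He}g\succeq-e$ with $e\succeq0$, then Lemma 2.3 gives
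$$
\langle\Phi_H,\operatorname{He}g\rangle=\gamma\mu+\langle\Phi_H-\gamma I,\operatorname{He}g\rangle\ge\gamma\Big(\mu-(\kappa-1)\int\operatorname{tr}e\Big).\tag{3.1}
$$
Apply Lemma 2.4 with $U=\Lambda I$ and $\Lambda:=(\kappa-1)\|f\|^2/(4\mu)$. We may take $e=f^*f/(4\Lambda)$, so the right-hand side of (3.1) is zero.

Here $K=\Lambda T$, and (2.2) gives $TT^*\preceq\operatorname{He}T$. Therefore $\|T\|_2\le1$ and $\|K\|^2\le\Lambda\mu$. It follows that
$$
\|g\|\le\sqrt{\Lambda\mu}+\|f\|=\Big(1+\tfrac12\sqrt{\kappa-1}\Big)\|f\|,
$$
and Lemma 3.2 applies. ∎

**Remark 3.3.** The factor depends only on the plant. For a strictly passive plant as in Theorem 3.1, passivation therefore preserves the $\mathcal H_2$-convergence rate of every reduction or identification scheme, without changing $A$ or $B$.

### 3.2. Plants without a passivity margin

Define the *violation* $\nu:=\|(\Phi_G)_-\|/\sqrt2$. Pointwise, $(\Phi_G)_+$ is the Frobenius projection of $\Phi_G$ onto the semi-definite cone. By (H1), $\nu\le\|H-G\|$ for every passive plant $H$. In particular,
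$$
\nu\le\varepsilon\qquad\text{and}\qquad\nu\le d(G)\le\|G_0\| .
$$
Upper bounds in terms of $\nu$ thus imply the same bounds in terms of $\varepsilon$, and they can be evaluated from the model alone.

**Theorem 3.4.** *Assume $R=0$ or $R\succ0$. Put $\chi:=1$ in the first case and $\chi:=\lambda_{\max}(R)/\lambda_{\min}(R)$ in the second. Then*
$$
d(G)\le6\,\chi^{1/4}\,\nu^{1/2}\,\|G_0\|^{1/2}.
$$

The proof requires a frequency-dependent impedance $U$, which we construct in two steps.

**Lemma 3.5.** *For every $v_0\succeq0$ in $L_2$, there is $V=v+\mathrm i\tilde v\in\mathcal H_2$ with $v\succeq v_0$, $-2v\preceq\tilde v\preceq2v$, and $\|v\|\le2\|v_0\|$.*

*Proof.* Set $v_{k+1}:=|\tilde v_k|$ and $v:=\sum_{k\ge0}2^{-k}v_k$. By (H2), $\|v_k\|=\|v_0\|$ and $\pm\tilde v\preceq\sum_k2^{-k}v_{k+1}\preceq2v$. ∎

**Proposition 3.6.** *For every test function and every $N\ge1$, there are a modification $g$ and a function $e\succeq0$ such that*
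$$
\operatorname{He}g\succeq-e,\qquad\|e\|\le\frac{\|f\|}N,\qquad\int\operatorname{tr}e\le\frac\mu{N^2},\tag{3.2}
$$
*and $\|g\|\le(3N+4)\|f\|$.*

*Proof.* Apply Lemma 3.5 to $v_0=\frac N4|f^*|$, so that $\|v\|\le\frac N2\|f\|$. Use Lemma 2.4 with
$$
\Lambda:=\frac{N^2\|f\|^2}{4\mu},\qquad U:=\Lambda I+V,
$$
and put $w:=\Lambda I+v$ and $e:=\frac14f^*w^{-1}f$. From $w\succeq\Lambda I$, we get $\int\operatorname{tr}e\le\|f\|^2/(4\Lambda)=\mu/N^2$. From $w\succeq\frac N4|f^*|$ and the polar decomposition of $f$, we get $e\preceq|f|/N$. This proves (3.2).

To estimate $g=K+Tf$, define
$$
S:=w^{-1/2}Uw^{-1/2},\qquad T_1:=w^{-1/2}Tw^{1/2},\qquad Q:=w^{-1/2}Kw^{-1/2}=T_1S .
$$
Lemma 3.5 gives $\|S\|_2^2\le5$. By (2.2),
$$
\tfrac15QQ^*\preceq T_1T_1^*\preceq\operatorname{He}Q .
$$
Hence $\|Q-\frac52I\|_2\le\frac52$. This implies $Q^*Q\preceq5\operatorname{He}Q$, $\operatorname{He}Q\preceq5I$, and $\|T_1\|_2^2\le5$. Since $w^2\preceq2\Lambda w+v^2$, we obtain
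$$
\begin{aligned}
\|K\|_{\mathrm F}^2=\operatorname{tr}(wQwQ^*)&\le\tfrac12\big(\|wQ\|_{\mathrm F}^2+\|Qw\|_{\mathrm F}^2\big)\\
&\le5\operatorname{tr}(w^2\operatorname{He}Q)\le10\Lambda\operatorname{tr}\operatorname{He}K+25\|v\|_{\mathrm F}^2 .
\end{aligned}
$$
Integration yields $\|K\|^2\le\frac{35}4N^2\|f\|^2\le9N^2\|f\|^2$.

Finally, $y:=T_1w^{-1/2}f$ satisfies $Tf=w^{1/2}y$ and $y^*y\preceq20e$. Thus
$$
\|Tf\|^2=\Lambda\|y\|^2+\langle v,yy^*\rangle\le20\Lambda\int\operatorname{tr}e+20\|v\|\|e\|\le15\|f\|^2 .\qquad∎
$$

*Proof of Theorem 3.4.* We may assume $\nu>0$ and, after scaling, $\|G_0\|=1$. By (H2), there is a passive plant $H$ with $\Phi_H=(\Phi_G)_+$, and $\|H-G\|=\nu$. The projection onto the semi-definite cone is non-expansive and fixes $R$. Hence $\|H_0\|\le1$.

Let $N\ge\sqrt\chi$ and $\theta:=\chi/N^2$. Put $G_\theta:=D+(1-\theta)G_0$ and $H_\theta:=D+(1-\theta)H_0$. If $g$ satisfies (3.2), then
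$$
\begin{aligned}
\langle\Phi_{H_\theta},\operatorname{He}g\rangle&=\theta\langle R,\operatorname{He}F\rangle+(1-\theta)\langle\Phi_H,\operatorname{He}g\rangle\\
&\ge\theta\lambda_{\min}(R)\mu-\langle\Phi_H,e\rangle\\
&\ge\Big(\theta\lambda_{\min}(R)-\frac{\lambda_{\max}(R)}{N^2}\Big)\mu-\sqrt2\|H_0\|\|e\|\ \ge\ -\frac{\sqrt2}N\|f\| .
\end{aligned}
$$
Suppose that every test function has such a modification with $\|g\|\le q_N\|f\|$. Apply (2.1) to $G_\theta$ and $H_\theta$, and then Lemma 2.2 to $G_\theta$. Since $\|G-G_\theta\|=\theta$, we obtain
$$
d(G)\le\frac\chi{N^2}+\frac{\sqrt2}N+q_N\nu .\tag{3.3}
$$
Proposition 3.6 allows $q_N=3N+4$. Let $x:=\chi^{1/4}\nu^{1/2}$. If $x\ge\frac16$, then $d(G)\le1\le6x$. Otherwise, take $N=\sqrt\chi/x$ to get $d(G)\le(3+\sqrt2)x+5x^2\le6x$. ∎

### 3.3. Single-port systems

**Theorem 3.7.** *Let $m=1$. There is an absolute constant $c$ such that*
$$
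d(G)\le c\,\nu^{4/7}\|G_0\|^{3/7}.
$$
*Moreover, the factor in Theorem 3.1 can be replaced by $c\,\kappa^{3/8}$.*

Both statements rest on the following improvement of Proposition 3.6.

**Proposition 3.8.** *For $m=1$ and every $N\ge1$, the conditions (3.2) can be met with $\|g\|\le cN^{3/4}\|f\|$.*

*Proof.* We make $\operatorname{Re}U$ large where $|F|$ is small. Elsewhere we only keep the argument of $U$ away from $\pm\pi/2$. Near-cancellations in $F+U$ are then removed by averaging.

*Step 1: construction of $U$.* Put $\lambda_0:=N\|f\|^2/\mu$ and $\lambda_j:=2^j\lambda_0$. Apply Lemma 3.5 to $v_0=32|f|$, and set
$$
W:=\lambda_0+V,\qquad w:=\operatorname{Re}W,\qquad J:=F+W .
$$
Since $|W|\le3w$, we have
$$
w\le\operatorname{Re}J,\qquad|F|\le4|J|,\qquad|J|\le4\max\{|F|,w\}.\tag{3.4}
$$
Choose $k$ with $\lambda_k\ge N\max\{\lambda_0,\sup|f|\}$, and let $E_j:=\{w\ge\lambda_j\}\subseteq\mathrm i\mathbb R$. Below, $j$ ranges over the indices in $\{0,\dots,k\}$ for which $E_j$ has positive measure. For $j\ge1$, we have $v\ge\lambda_j/2$ on $E_j$. Hence
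$$
\sum_{j\ge1}\lambda_j^2\operatorname{meas}E_j\le c\|v\|^2\le c\|f\|^2.\tag{3.5}
$$
Let $a_0:=1$. For $j\ge1$, let $a_j\in\mathcal H_2$ have the indicator function of $E_j$ as its real part. Using principal powers, define
$$
b_j:=\frac{\lambda_j}J,\qquad\rho_j:=\frac{\lambda_j}{b_j^{-1}+a_j^{-3/4}b_j^{-1/4}},\qquad U:=W+128N\sum_j\rho_j .
$$
These functions are analytic with positive real part in $\mathbb C^+$, and $\operatorname{Re}U\ge\lambda_0$ there. The boundary values of $a_j$ and $b_j$ are finite and nonzero almost everywhere.

The arguments of the two terms in the denominator of $\rho_j$ differ by at most $3\pi/4$. Therefore
$$
\tfrac12\lambda_jp_j\le|\rho_j|\le\sqrt2\,\lambda_jp_j,\qquad p_j:=\min\big\{|b_j|,\ |a_j|^{3/4}|b_j|^{1/4}\big\}.\tag{3.6}
$$
Let $\sigma:=\pi/2-|\arg J|$. Both terms lie in the sector $|\arg z|\le\pi/2-\sigma/4$. So does $W$, because $\arctan2<3\pi/8$. The sector is closed under addition and inversion, and $\sin(\sigma/4)\ge\frac14\sin\sigma$. With (3.4), this gives
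$$
\frac{\operatorname{Re}X}{|X|}\ge\frac{\operatorname{Re}J}{4|J|}\ge\frac w{16\max\{|F|,w\}}\qquad\text{for }X=\rho_j\text{ and }X=U.\tag{3.7}
$$

*Step 2: the real part.* For $t\in[1,2]$, let $g_t$ be the modification obtained from $tU$ in Lemma 2.4. We claim that
$$
\operatorname{Re}g_t\ge-e,\qquad e:=\frac{|f|^2}{N\max\{|f|,\lambda_0\}}.\tag{3.8}
$$
Suppose first that $|F|\ge w$. By (3.7) and $\operatorname{Re}U\ge w\ge32|f|$,
$$
|F|\,t\operatorname{Re}U\ge\max\Big\{w|F|,\ \frac{w\,t|U|}{16}\Big\}\ge|f|\,\big(|F|+t|U|\big).
$$
Thus $T=F/(F+tU)$ satisfies $|T|\,t\operatorname{Re}U\ge|f|$. The first relation in (2.2) gives $\operatorname{Re}g_t\ge|T|^2t\operatorname{Re}U-|T||f|\ge0$.

Now suppose that $|F|<w$. By the third relation in (2.2), it suffices to show $4\operatorname{Re}U\ge N\max\{|f|,\lambda_0\}$. If $w\ge\lambda_k$, this follows from the choice of $k$. Otherwise, choose $j$ with $\lambda_j\le w<2\lambda_j$. Then $|a_j|\ge1$, and $|b_j|\ge\frac18$ by (3.4). From (3.6) and (3.7), we obtain
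$$
\operatorname{Re}\rho_j\ge\frac{|\rho_j|}{16}\ge\frac{\lambda_j}{256}\ge\frac w{512}.
$$
Hence $4\operatorname{Re}U\ge Nw$, which proves (3.8).

*Step 3: averaging.* Let $\varphi(t):=6(t-1)(2-t)$, a probability density on $[1,2]$. The function $g:=\int_1^2\varphi(t)g_t\,\mathrm dt$ is the modification with $Z=\int_1^2\varphi(t)(F+tU)^{-1}\mathrm dt$. It satisfies (3.2), by (3.8) and the choice of $\lambda_0$.

The quotient $z:=F/U$ avoids $[-2,-1]$, and
$$
g=F\int_1^2\frac{t\varphi(t)}{z+t}\,\mathrm dt+zf\int_1^2\frac{\varphi(t)}{z+t}\,\mathrm dt .
$$
Extended by zero, both numerators are compactly supported Lipschitz functions. Their Cauchy integrals are therefore bounded by $c/(1+|z|)$. It follows that
$$
|g|\le c\big(|f|+\min\{|F|,|U|\}\big)\le c\big(|f|+|V|+Y\big),\qquad Y:=\min\Big\{|F|,\ \lambda_0+N\sum_j|\rho_j|\Big\}.
$$
It remains to show that $\|Y\|^2\le cN^{3/2}\|f\|^2$.

*Step 4: the norm.* Put $\tau_0:=4\sqrt N\lambda_0$. For $\tau\le\tau_0$, we use $\operatorname{meas}\{Y>\tau\}\le c\mu/\tau$, which follows from (H3) applied to $F$.

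Let $\tau>\tau_0$ and $x_j:=\sqrt N\lambda_j/\tau$. On $\{Y>\tau\}$, (3.4) gives $|b_j|\le4\lambda_j/\tau$. By (3.6),
$$
\frac{N|\rho_j|}\tau\le\min\Big\{6x_j^2,\ 2x_j^{5/4}\big(\sqrt N|a_j|\big)^{3/4}\Big\}.
$$
The terms with $x_j\le\frac14$, which include $j=0$, sum to at most $\frac12$. Also $\lambda_0/\tau\le\frac14$. The remaining terms therefore sum to more than $\frac14$. Since $\sum_{x_j>1/4}x_j^{-1/8}\le c$, some $j\ge1$ with $x_j>\frac14$ satisfies
$$
x_j^{5/4}\big(\sqrt N|a_j|\big)^{3/4}>c^{-1}x_j^{-1/8},\qquad\text{and hence}\qquad|a_j|>c^{-1}N^{-1/2}x_j^{-11/6}.
$$
Applying (H3) to each $a_j$, we obtain
$$
\operatorname{meas}\{Y>\tau\}\le c\sqrt N\sum_{j\ge1,\ \tau<4\sqrt N\lambda_j}\Big(\frac{\sqrt N\lambda_j}\tau\Big)^{11/6}\operatorname{meas}E_j .
$$
Multiply both measure estimates by $2\tau$ and integrate. Since $11/6<2$, (3.5) yields
$$
\|Y\|^2\le c\,\tau_0\mu+cN^{3/2}\sum_{j\ge1}\lambda_j^2\operatorname{meas}E_j\le cN^{3/2}\|f\|^2 .\qquad∎
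$$

*Proof of Theorem 3.7.* Here $\chi=1$. Assume $\nu>0$ and normalize $\|G_0\|=1$, so that $\nu\le1$. The first claim follows from (3.3) with $q_N=cN^{3/4}$ and $N=\nu^{-4/7}$. For the second, take $N=\sqrt\kappa$ in Proposition 3.8. The right-hand side of (3.1) is then non-negative, and Lemma 3.2 applies with $q=c\,\kappa^{3/8}$. ∎

### 3.4. Contractive plants

For scattering representations, passivity means that the $\mathcal H_\infty$-norm is at most one. In this subsection, we drop the assumption $R\succeq0$.

**Theorem 3.9.** *Let $H\in D+\mathcal H_2$ satisfy $\|H\|_{\mathcal H_\infty}\le h$ with $0<h<1$. Let $\widehat G$ be the contractive element of $D+\mathcal M$ nearest to $G$. Then*
$$
\max\big\{\|G-\widehat G\|,\ \|H-\widehat G\|\big\}\le\Big(1+\frac h{2\sqrt{1-h^2}}\Big)\|H-G\| .
$$

*Proof.* A stable function $X$ is contractive if and only if $\Psi_X:=\left[\begin{smallmatrix}I&X\\X^*&I\end{smallmatrix}\right]\succeq0$. This holds for $X=D$, because $H_0\in L_2$ forces $\|D\|_2\le h$. For test functions $F=[F_{ij}]$ of size $2m$ and $X\in\mathcal H_2$, (H1) gives
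$$
\langle\Psi_{G+X}-\Psi_G,\operatorname{He}F\rangle=\langle X,F_{12}\rangle .
$$
Lemma 2.2 therefore holds, with the same proof, for $\Psi$ in place of $\Phi$ and with $f:=\left[\begin{smallmatrix}0&PF_{12}\\0&0\end{smallmatrix}\right]$.

Let $f\ne0$ and $\mu_2:=\int\operatorname{tr}\operatorname{He}F_{22}$. Then $\mu_2>0$, since otherwise $F_{12}+F_{21}^*=0$ and hence $F_{12}=0$. Define
$$
\Lambda:=\frac{h^2\|f\|^2}{4(1-h^2)\mu_2},\qquad Z:=\operatorname{diag}\big((F_{11}+\Lambda I)^{-1},0\big),\qquad\Pi:=\operatorname{diag}(I,0).
$$
As before, let $T:=FZ$, $K:=F-FZF$, and $g:=K+Tf$. We have $K\Pi=\Lambda T$ and $\Pi K=\Lambda ZF$. Consequently,
$$
K=\Lambda TT^*+(I-T)F(I-T)^*=\Lambda^{-1}K^*\Pi K+(I-ZF)^*F(I-ZF).
$$
The first identity gives $\operatorname{He}g\succeq-f^*f/(4\Lambda)$. By (H1), $\operatorname{He}K$, $\operatorname{He}g$, and $\operatorname{He}F$ have equal integrals. The lower right block of the second identity thus gives $\|K_{12}\|^2\le\Lambda\mu_2$. Moreover,
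$$
g_{12}=K_{12}+T_{11}PF_{12}=F_{12}-T_{11}(F_{12}-PF_{12}),\qquad\|T_{11}\|_2\le1 .
$$
Hence $\|g_{12}\|\le q\|f\|$, where $q$ is the factor in the theorem. The proof of Lemma 2.3 gives $Pg_{12}=PF_{12}$. Finally, $\Psi_H-\operatorname{diag}(0,(1-h^2)I)\succeq0$ implies
$$
\langle\Psi_H,\operatorname{He}g\rangle\ge(1-h^2)\mu_2-\frac{h^2\|f\|^2}{4\Lambda}=0 .
$$
Identity (2.1) now holds with $\Psi$ in place of $\Phi$ and last term $\langle G-H,g_{12}\rangle$. The proof of Lemma 3.2, applied to $g_{12}$ and $PF_{12}$, completes the argument. ∎

## 4. Examples and sharpness

The two-port examples extend to any $m\ge2$ by appending decoupled ports with constant transfer functions.

### 4.1. A two-port of order one

Let $\beta\ge1$, $b:=\sqrt{1+\beta^2}$, and
$$
A=-1,\quad B=\begin{bmatrix}0&1\end{bmatrix},\quad C=\begin{bmatrix}2\beta\\0\end{bmatrix},\quad D=\tfrac12\operatorname{diag}(1,b^2),\quad H=G+\frac{\operatorname{diag}(2,0)}{s+1}.
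$$
Then $\Phi_H=I+yy^*$ with $y=[2/(1+\mathrm i\omega),\ \beta]^{\mathsf T}$. Thus $\kappa=\beta^2+5$ and $\varepsilon=\sqrt2$.

Suppose that $\widehat C=[\hat c_1,\hat c_2]^{\mathsf T}$ gives a passive model. Testing its Popov function at $\omega=0$ with $[b,-1]^{\mathsf T}$ shows that $b\hat c_1-\hat c_2\le b^2$. Therefore
$$
\frac{d(G)}\varepsilon\ge\frac{b(2\beta-b)}{2\sqrt{b^2+1}}=\tfrac12\sqrt{\kappa-1}-o(1)\qquad(\beta\to\infty).
$$
The factor in Theorem 3.1 is thus optimal up to the additive term $1+o(1)$. Since $\chi=b^2$ and $\|G_0\|=\sqrt2\beta$, we also have $d(G)\ge(\frac12-o(1))\chi^{1/4}\varepsilon^{1/2}\|G_0\|^{1/2}$. The power of $\chi$ in Theorem 3.4 cannot be lowered.

Now replace $D$ by $D-\frac12I$, so that $R$ is singular and nonzero. The plant remains passive, but passivity of the model forces $\hat c_1=0$. Hence $d(G)=\|G_0\|$, while $\varepsilon/\|G_0\|=1/\beta\to0$. For such feedthrough terms, passivation can erase all dynamics of an arbitrarily accurate model.

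For Theorem 3.9, keep $A$ and $B$. For $h$ near one, let $r:=\sqrt{1-h^2}$, $a:=h-\sqrt{h^2-4r^2}$, and
$$
C=[2r,0]^{\mathsf T},\qquad D=\operatorname{diag}(h,0),\qquad H=G-\frac{\operatorname{diag}(a,0)}{s+1}.
$$
Then $\|H(\mathrm i\omega)\|_2=h$ for all $\omega$. Contractivity of the model at $\omega=0$ forces $|\hat c_1|\le r$. Hence $\|G-\widehat G\|/\varepsilon\ge r/a\sim1/(2r)$ as $h\uparrow1$, which matches the theorem.

### 4.2. A two-port without feedthrough

For $\delta>0$, let $A=\left[\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right]$, $B=\operatorname{diag}(0,1)$, $C=\operatorname{diag}(2\delta,1)$, and $D=0$. Consider
$$
G=\begin{bmatrix}0&\frac{2\delta}{(s+1)^2}\\[2pt]0&\frac1{s+1}\end{bmatrix},\qquad H=G+\frac{\operatorname{diag}(\delta^2,0)}{s+1}.
$$
The matrix $\Phi_H$ has positive diagonal and zero determinant, so $H$ is passive. Every element of $\mathcal M$ has a zero first column. If it is passive, its $(1,2)$ entry must vanish as well. Thus $d(G)=\delta$ and $\varepsilon=\delta^2/\sqrt2$, and
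$$
\frac{d(G)}{\varepsilon^{1/2}\|G_0\|^{1/2}}\to\sqrt2\qquad(\delta\downarrow0).
$$
The exponent $\frac12$ in Theorem 3.4 is therefore sharp, and the best constant lies in $[\sqrt2,6]$.

The rank deficiency of $B$ is inessential. Along invertible matrices $B_k\to B$, controllability keeps the optimal output matrices bounded, and their limit points give passive models. Hence $\liminf d(G_k)\ge d(G)$, while $\|H-G_k\|\to\varepsilon$.

### 4.3. Truncation of a fast mode in a single-port system

Let $0<\delta\le\frac12$, $D\in\{0,\delta^4/4\}$, and
$$
G=D+\frac{1-3\delta^2}{s+1}+\frac{1-\delta^2}{(s+1)^2},\qquad H=G+\frac{2\delta^4}{1+\delta s},
$$
where $G$ is realized minimally. Then $\varepsilon=\sqrt2\,\delta^{7/2}$. Direct calculation gives
$$
\operatorname{Re}G_0(\mathrm i\omega)=\frac{2(1-2\delta^2-\delta^2\omega^2)}{(1+\omega^2)^2},\qquad\operatorname{Re}H_0(\mathrm i\omega)=\frac{2(1-\delta^2)^2}{(1+\omega^2)^2(1+\delta^2\omega^2)}.
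$$
Thus $H$ is passive, whereas $\operatorname{Re}G(\mathrm i\omega)\le-\delta^4/4$ at $\omega^2=2/\delta^2$.

The space $\mathcal M$ does not depend on $\delta$, and its real elements satisfy $|\operatorname{Re}X(\mathrm i\omega)|\le c\|X\|/(1+\omega^2)$. Applying this to $X=\widehat G-G$ gives
$$
d(G)\ge c^{-1}\delta^2\ge c^{-1}\varepsilon^{4/7},
$$
while $\|G_0\|$ stays bounded above and away from zero. For $D=\delta^4/4$, the plant satisfies the hypothesis of Theorem 3.1 with $\kappa=1+8\delta^{-4}$. Then $d(G)/\varepsilon\ge c^{-1}\delta^{-3/2}\ge c^{-1}\kappa^{3/8}$. Both exponents in Theorem 3.7 are sharp.

## 5. Conclusions

We determined the worst-case size of the $\mathcal H_2$-optimal passivation error relative to the modeling error. For strictly passive plants it is at most proportional to the modeling error, with the asymptotically optimal factor $\frac12\sqrt\kappa$. Without a margin, and for zero or definite $R$, the optimal Hölder exponent is $\frac12$ for multi-port systems and $\frac47$ for single-port systems. Models of order at most two already attain these rates, so neither a high order nor an unfavorable pole configuration worsens them. The best constants in Theorems 3.4 and 3.7, and the extension to frequency-weighted norms, remain open.
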